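# The Exact Value of Unlabeled Covariates in Dimension Reduction with Gaussian Nuisance Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much unlabeled covariates can improve sufficient dimension reduction when the dimension $p$ is proportional to the sample sizes. The covariate vector is centered and has an arbitrary unknown covariance. It consists of an index of fixed, known dimension $d$ and independent Gaussian nuisance directions, so the linearity and constant variance conditions hold. The joint law of the index and the response is arbitrary, subject to a fourth moment condition and a finite relative entropy condition.

With $n$ labels among $N>p$ observations, the limiting minimax trace correlation is given by the maximizer of an explicit function of a $d\times d$ matrix, provided that this maximizer is unique. For each labeled fraction, uniqueness holds for all but countably many limits of $N/p$. A single estimator, which knows neither the link nor the law of the index, attains the limit. It is not computationally efficient. For one index, the formula shows that unlabeled data have bounded value if the index is Gaussian, and drive the error to zero otherwise.

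## 1 Introduction

In a regression with a high dimensional covariate $X\in\mathbb R^p$, one often looks for a $p\times d$ matrix $\beta$ such that the response $Y$ depends on $X$ only through $Z=\beta^\top X$. Sliced inverse regression [16] and sliced average variance estimation [8] estimate the span of $\beta$ without modeling the link. They rest on the linearity condition, that $E(X\mid Z)$ is linear, and in the second case also on the constant variance condition, that $\mathrm{cov}(X\mid Z)$ is constant.

Both conditions concern the covariates alone. The kernel information augmentation method [1] therefore proposes to exploit them through unlabeled data, in dimension reduction and in the generalized linear model (GLM). The effect of the conditions on efficiency for fixed $p$ is studied in [18, 19]. These works lead to a question about all procedures: *what is the best possible accuracy with $n$ labels and $N$ covariate vectors, and how much of it is due to the unlabeled ones?*

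We answer this question when $n$, $N$ and $p$ are proportional and the directions other than $Z$ are Gaussian and independent of $(Z,Y)$. This setting contains Gaussian multi-index models, linear discriminant analysis, the normal inverse regression model of [7], and non-Gaussian component analysis [5]. Under Conditions (C1)–(C4) below, the answer is the maximizer of a sum of three terms:

* the mutual information between the response and a noisy index, multiplied by $n/p$;
* the relative entropy of that noisy index from the Gaussian law, multiplied by $N/p$;
* a negative term, independent of the link and the index law, which accounts for the unknown subspace and covariance.

Earlier results give rates, or give exact errors when more is known. Minimax rates for sliced inverse regression are in [17]. The use of non-Gaussianity to find a relevant subspace is studied in [5, 22], and Gaussian mixtures with unknown covariance are treated in [9]. Exact Bayes errors are available for the GLM [3], for multi-index models under a technical hypothesis [2], and for a semi-supervised Gaussian mixture [15]. In these three works the covariance, or the within-class covariance, is known, as is the likelihood. For linear regression, [11] computes the risks of particular equivariant estimators. Our result is minimax over all covariances, allows any fixed $d$ and a non-Gaussian index, and shows that nothing is lost when the law of $(Z,Y)$ is unknown. It does not use the theorems of [1].

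The proof reduces the problem to locating the matrix of indices inside the column space of the design. This invariant also appears in [9]. The reduction follows the triangular group strategy of Giri, Kiefer and Stein [13], with a prior derived from Zellner's $g$-prior [23]. For a single Gaussian index, the reduced problem is a GLM with a column-orthogonal design, for which a replica prediction is stated in [20]. We solve the reduced problem using the Hamilton–Jacobi method [12], the idea of adaptive interpolation [4], and an entropy comparison between exact and noisy constraints.

**Notations and identifiability.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the semidefinite order. The projection onto the column space of $x$ is $P_x$. The standard Gaussian law on $\mathbb R^d$ is $\gamma$. Relative entropy and mutual information are $\mathrm{KL}$ and $I(\cdot\,;\cdot)$.

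Let $\Sigma=\mathrm{cov}(X)$, and normalize $\beta^\top\Sigma\beta=I_d$. The accuracy of a $p\times d$ matrix $B$ is
$$R(B)=\beta^\top\Sigma B(B^\top\Sigma B)^{+}B^\top\Sigma\beta .$$
It depends only on the span of $B$. Its eigenvalues are the squared canonical correlations between $B^\top X$ and $Z$, and $\mathrm{tr}\,R(B)/d$ is the trace correlation in the standardized scale.

## 2 Unlabeled Covariates in Sufficient Dimension Reduction

### 2.1 The algorithm

We observe independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ and further independent covariates $X_{n+1},\dots,X_N$. We take $Y\in[0,1]$, since any Polish-valued response can be coded in this way.

Fix a countable family of bounded Lipschitz functions on $\mathbb R^d\times[0,1]$ such that every bounded continuous function is a bounded pointwise limit of its members. For a member $\psi$, put
$$\bar\psi(x,y)=\psi(x,y)-\log\int e^{\psi(v,y)}\gamma(dv).$$
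For a subspace $S\subset\mathbb R^N$, let $\gamma_S$ be the law of a uniform orthonormal $d$-frame in $S$ multiplied by the square root of an independent $d\times d$ standard Wishart matrix with $N$ degrees of freedom.

A *tuning* consists of three members $\varphi_0,\varphi_1,\psi$ of the family, a positive integer $k$, and positive rationals $\epsilon,\rho$.

**Algorithm 1** Estimation with a given tuning

* **Step 1:** Hold out $2\lfloor\epsilon N\rfloor$ labeled observations. Let $\mathbf X_0$ be the design matrix of the remaining observations, and let $S$ be its column space.
* **Step 2:** Draw $\lceil e^{\rho N}\rceil$ groups of $k$ independent matrices from
$$\nu(dx)\propto\exp\Big\{\sum_{i\text{ labeled}}\varphi_1(x_i,Y_i)+\sum_{i\text{ unlabeled}}\varphi_0(x_i,0)\Big\}\gamma_S(dx).$$
Regress the average of each group on $\mathbf X_0$ to obtain a candidate $B$.
* **Step 3:** Replace each $B$ by $B\widehat C^{-1/2}$, where $\widehat C$ is the second moment matrix of $B^\top X_i$ on the first half of the holdout sample. Return the candidate with the largest average of $\bar\psi(B^\top X_i,Y_i)$ on the second half.

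To remove the tuning, enumerate all tunings and reserve $2\lfloor\sqrt p\rfloor$ labeled observations. On the other observations, run Algorithm 1 with each of the first $\lfloor\log p\rfloor$ tunings that is feasible and satisfies $\|\psi\|_\infty+\mathrm{Lip}(\psi)\le\log p$. Select among the outputs by Step 3 on the reserved observations, scoring each output with its own $\psi$. Call the result $\widehat\beta$.

### 2.2 Properties

We require the following conditions.

**(C1)** For an unknown invertible matrix $A$, we have $AX=(Z^\top,W^\top)^\top$, where $W\sim N(0,I_{p-d})$ is independent of $(Z,Y)$.

**(C2)** The law $P$ of $(Z,Y)$ is fixed, with $EZ=0$, $\mathrm{cov}(Z)=I_d$, $E|Z|^4<\infty$ and $\mathrm{KL}(P\,\|\,\gamma\otimes P_Y)<\infty$.

**(C3)** As $p\to\infty$, $n/p\to\alpha$ and $N/p\to\delta$, where $0<\alpha\le\delta$ and $1<\delta<\infty$.

Condition (C1) implies the linearity and constant variance conditions and allows every nonsingular $\Sigma$. Condition (C2) imposes no smoothness on the link. A constant $Y$ gives the unsupervised problem.

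For $0\preceq R\prec I_d$, let $T_R=R^{1/2}Z+(I-R)^{1/2}\xi$, where $\xi\sim\gamma$ is independent of $(Z,Y)$. Define
$$J(R)=I(Y;T_R),\qquad D(R)=\mathrm{KL}(\mathrm{law}(T_R)\,\|\,\gamma),$$
and
$$\Phi(R)=\alpha J(R)+\delta D(R)+\frac12\log\det(I-R)+\frac{\delta-1}{2}\log\det\Big(I+\frac{R}{\delta-1}\Big).\tag{1}$$
The functions $J$ and $D$ are bounded and continuous, so $\Phi$ attains its maximum. Our last condition is

**(C4)** The maximizer $R_*$ of $\Phi$ is unique.

**Proposition 1.** *Under (C2), for each fixed ratio $\alpha/\delta\in(0,1]$, Condition (C4) holds for all but countably many $\delta>1$.*

**Theorem 1.** *Suppose that (C1)–(C4) hold. For every $\varepsilon>0$ and every sequence of estimators $\widehat B$, which may be randomized and may depend on $P$,*
$$\sup_A\ \Pr\nolimits_A\{R(\widehat B)\preceq R_*+\varepsilon I\}\to1.$$

Thus, in the worst case, no estimator improves on $R_*$ in any direction of the index space, even by sacrificing the other directions.

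**Theorem 2.** *Suppose that (C1)–(C4) hold. The law of $R(\widehat\beta)$ does not depend on $A$, and $R(\widehat\beta)\to R_*$ in probability. Consequently,*
$$\lim_{p\to\infty}\ \sup_{\widehat B}\ \inf_A\ E_A\,\mathrm{tr}\,R(\widehat B)=\mathrm{tr}\,R_*,$$
*and the same estimator $\widehat\beta$ attains this limit for every such $P$.*

The convergence is uniform in $A$ and pointwise in $P$. All proofs are in the Appendix.

## 3 Unlabeled Covariates in the Generalized Linear Model

Take $d=1$. This covers a GLM with a single linear predictor, normalized to have unit variance, and more general single-index models. Let $r_*$ be the largest maximizer of (1). Under (C1)–(C4), it is the limiting minimax squared correlation between the fitted and true linear predictors.

Let $1+I_X$ be the Fisher information for location of the law of $Z$. Let $1+I_X+I_Y$ be the average Fisher information of the law of $Z$ given $Y$. In a regular GLM, $I_Y=E\{\partial_z\log p(Y\mid Z)\}^2$. Finally, let $r_\infty(\alpha)$ be the largest maximizer of $\alpha J(r)+\{r+\log(1-r)\}/2$.

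**Theorem 3.** *Suppose that (C2) holds and $d=1$.*

*(a) If $Z$ is Gaussian, then*
$$r_\infty\{\alpha(1-1/\delta)\}\le r_*\le r_\infty(\alpha)<1.$$

*(b) If $Z$ is not Gaussian, then $r_*\to1$ as $\delta\to\infty$, uniformly in $\alpha\in(0,\delta]$. If also $I_X$ and $I_Y$ are finite, then*
$$1-r_*=\frac{1+o(1)}{\delta I_X+\alpha I_Y}.$$

*(c) If $Y$ is constant, let $\delta_c=\inf\{\delta>1:\max\Phi>0\}$. Then $r_*=0$ for $1<\delta<\delta_c$, and $r_*>0$ for $\delta>\delta_c$. The threshold is finite exactly when $Z$ is not Gaussian.*

For a Gaussian index, all further unlabeled data together are worth at most a factor $N/(N-p)$ in the number of labels. For a non-Gaussian index with finite Fisher informations, the error for large $N/p$ is approximately $p/(NI_X+nI_Y)$. Each unlabeled observation then contributes a fixed amount of information.

**Remark 1.** Logistic regression with two equally likely Gaussian classes and a common unknown covariance falls under (b). Here $Z=(\pm\mu+\xi)/\sqrt{1+\mu^2}$, with $\mu>0$. Without labels, (c) gives the sample size threshold for finding a direction correlated with the discriminant.

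## 4 Conclusion

Under (C1)–(C4), formula (1) gives the exact asymptotic value of labeled and unlabeled observations for dimension reduction. Unlabeled observations compensate for the unknown covariance, and they reveal the subspace through the non-Gaussianity of the index. We have not determined when the limit is attainable in polynomial time, or what replaces (1) for non-Gaussian nuisance directions.

## Appendix A: Preliminaries

Let $z$ be the $N\times d$ matrix with rows $Z_i^\top$, and let $\mathbf Y$ be the vector of observed labels. Put $a=\alpha/\delta$ and $t=1-1/\delta$. Define
$$g(q)=tq\{I-(1-t)q\}^{-1},\qquad q_*=g^{-1}(R_*).$$
The map $g$ preserves the semidefinite order. Constants $C,c$ do not depend on $N$.

For $s\succeq0$, write $V_s=zs^{1/2}+\Xi$, where $\Xi$ is a fresh standard Gaussian matrix. Independent observations with parameters $s,s'$ are together equivalent to one with parameter $s+s'$. We use three standard facts.

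**(F1)** For any data $\mathcal D$, the function $s\mapsto I(z;V_s\mid\mathcal D)$ is concave and continuously differentiable on the semidefinite cone. Its gradient is $\frac12E(z-m)^\top(z-m)$, where $m=E(z\mid\mathcal D,V_s)$. Finite fourth moments suffice [14, 21].

**(F2)** The singular values of a standard Gaussian $j\times l$ matrix, $j\ge l$, lie within $\sqrt l+x$ of $\sqrt j$, except with probability $2e^{-x^2/2}$ [10]. If $M$ is its $l\times l$ Gram matrix and $w$ is a fixed unit vector, then $1/(w^\top M^{-1}w)\sim\chi^2_{j-l+1}$.

**(F3)** For any pair $(T,Y)$, the Donsker–Varadhan formula gives
$$\mathrm{KL}(\mathrm{law}(T,Y)\,\|\,\gamma\otimes P_Y)=\sup_\psi E\bar\psi(T,Y).$$
For $T=T_R$, the left side is $D(R)+J(R)$.

Both $D$ and $J$ are nondecreasing. Indeed, if $R\preceq R'$, then $M=R^{1/2}(R'^{1/2})^+$ is a contraction. The Markov kernel $x\mapsto Mx+(I-MM^\top)^{1/2}\xi$ preserves $\gamma$ and takes $T_{R'}$ to $T_R$, conditionally on $(Z,Y)$. Data processing gives monotonicity, and also $D+J\le\mathrm{KL}(P\|\gamma\otimes P_Y)$. Continuity on $R\prec I$ follows from (F1).

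**Lemma 1.** *Let $\mathcal D,\mathcal T$ be random elements, and let $V'$ be a fresh observation with parameter $\sigma I$, $\sigma>0$. Put $m=E(z\mid\mathcal D)$ and $m'=E(z\mid\mathcal D,V')$. Then*
$$E|E(z\mid\mathcal D,\mathcal T)-m|^2\le E|m'-m|^2+\frac2\sigma I(V';\mathcal T\mid\mathcal D).\tag{2}$$
*If $w\in\mathbb R^N$ is a function of $(\mathcal D,\mathcal T)$ with $E|w|^2\le1$, then for each column $l$,*
$$\{E|w^\top(z-m)e_l|\}^2\le E|m'-m|^2+\frac2\sigma\{I(z;\mathcal T\mid\mathcal D)+\log2\}.\tag{3}$$

*Proof.* The chain rule gives
$$I(z;V'\mid\mathcal D)-I(z;V'\mid\mathcal D,\mathcal T)=I(V';\mathcal T\mid\mathcal D)\le I(z;\mathcal T\mid\mathcal D).$$
By (F1), the first term is at least $\sigma E|z-m'|^2/2$. The second is at most $\sigma E|z-E(z\mid\mathcal D,\mathcal T)|^2/2$. Orthogonality of conditional expectations proves (2). For (3), append the sign of $w^\top(z-m)e_l$ to $\mathcal T$, and apply Cauchy–Schwarz and (2). ∎

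Let $x$ be an independent draw from the posterior of $z$ given $\mathcal D$. Then
$$z^\top x=m^\top m+(z-m)^\top x+m^\top(x-m).\tag{4}$$
Inequality (3) controls the last two terms, because $I(z;x\mid\mathcal D)=0$ and $(x,\mathcal D)$ has the law of $(z,\mathcal D)$.

## Appendix B: The subspace experiment

Given $z$, the column space $S$ of the design is a uniformly random $p$-dimensional subspace containing the columns of $z$. If $z$ is standard Gaussian, its conditional law given $S$ is $\gamma_S$.

**Proposition 2.** *Assume (C2) and (C4). For every $\eta>0$ there is $\eta_0>0$ with the following property. Suppose that $n/p$ and $N/p$ converge to limits within $\eta_0$ of $\alpha$ and $\delta$, and that $0<\sigma\le\eta_0$. Put $\mathcal D=(S,\mathbf Y,V_{\sigma I})$ and $m=E(z\mid\mathcal D)$. Then*
$$\limsup E\|m^\top m/N-q_*\|\le\eta,\qquad \limsup E|w^\top(z-m)|/\sqrt N\le\eta$$
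*for every $w$ as in Lemma 1 with $I(z;\mathcal T\mid\mathcal D)=o(N)$.*

### B.1 Noisy constraints

Let $h^1$ have $N-p$ independent rows with law $N(0,I-P_z)$. Its kernel has the law of $S$, and we identify the two. By rotation invariance, the law of $h^1$ given $(S,z)$ depends only on $S$.

Fix $0<b<1$ and put $h=\sqrt b\,h^1+\sqrt{1-b}\,\Xi$, with fresh Gaussian noise. The rows $h_i$ have law $N(0,I-bP_z)$. Their density relative to the standard Gaussian law is
$$L(h_i,z)=(1-b)^{-d/2}\exp\Big\{-\frac{b}{2(1-b)}|P_zh_i|^2\Big\}.$$
Define
$$\mathcal Z(j,s)=\int e^{\langle V_s,xs^{1/2}\rangle-|xs^{1/2}|^2/2}\prod_{i\le j}L(h_i,x)\ \mathrm{law}(z\mid\mathbf Y)(dx),$$
and $F_N(j,s)=N^{-1}E\log\mathcal Z(j,s)$.

In this subsection, $m$ is the posterior mean given $(\mathbf Y,h_1,\dots,h_j,V_s)$. By (F1), $F_N$ is convex in $s$, and
$$2\nabla F_N=q_N:=E\,m^\top m/N.$$
This matrix lies between $0$ and $I$ and is nondecreasing in $s$. Also, $F_N(0,s)$ converges to
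$$f(s)=\chi(s)+(D+aJ)\{s(I+s)^{-1}\},\qquad \chi(s)=\tfrac12\{\mathrm{tr}\,s-\log\det(I+s)\}.$$

**Lemma 2.** *For fixed $s$ and any sequence $j\le N-p$, $N^{-1}\log\mathcal Z(j,s)-F_N(j,s)\to0$ in probability.*

*Proof.* Let $\mu_i$ be the posterior of $Z_i$ given its row of $V_s$ and its label, if observed. Put $\mu=\otimes_i\mu_i$ and $\ell(x)=\sum_{i\le j}\log L(h_i,x)$. Apart from a sum of independent terms, to which the law of large numbers applies, $\log\mathcal Z$ equals
$$\Lambda=\log\int e^\ell\,d\mu .$$
We have $\sup|\ell|\le C(N+\|h\|^2)$, so $\Lambda/N$ is uniformly integrable.

Condition on $\mathcal A=(Z_i,\mu_i)_{i\le N}$. By Jensen's inequality, deleting $h_i$ changes $\Lambda$ by at most $C+C\langle|P_xh_i|^2\rangle$, where the average uses the posterior without $h_i$. This bound has bounded conditional second moment. The Efron–Stein inequality gives $\mathrm{var}(\Lambda\mid\mathcal A)\le CN$.

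It remains to compare $E(\Lambda\mid\mathcal A)$ with its value at an independent copy $\mathcal A'$. This function is invariant under row permutations. By convergence of empirical measures and second moments, we can permute $\mathcal A'$ so that $|z-z'|^2=o_P(N)$ and the average Prokhorov distance between $\mu_i$ and $\mu_i'$ is $o_P(1)$. Generate both constraint matrices from the same Gaussian matrix, multiplying it by $(I-bP_z)^{1/2}$ and $(I-bP_{z'})^{1/2}$. Then $\sup|\ell-\ell'|=o_P(N)$.

Draw $x$ from the posterior $\pi\propto e^\ell\mu$, which satisfies $\mathrm{KL}(\pi\|\mu)=O_P(N)$. Move each row by a Prokhorov coupling of $\mu_i$ with $\mu_i'$. For some $\varepsilon_N\to0$, the expected fraction of rows moved by more than $\varepsilon_N$ would be $o_P(1)$ if $x$ had law $\mu$. Under $\mu$ these events are independent. The entropy inequality therefore bounds the expected fraction under $\pi$ by $\{O_P(1)+e^\lambda o_P(1)\}/\lambda$, for every $\lambda>0$. Hence it is also $o_P(1)$.

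Redraw these exceptional rows independently from their laws $\mu_i'$, and call the result $x'$. The exceptional set has entropy $o_P(N)$. Conditioning on this set and using data processing gives
$$\mathrm{KL}(\mathrm{law}(x')\|\mu')\le\mathrm{KL}(\pi\|\mu)+o_P(N).$$
Unconditionally, $x$ has the law of $z$. Uniform integrability of its squared rows, and of the second moments of the $\mu_i'$, gives $|x-x'|^2=o_P(N)$. Since $x^\top x/N\to I$, we obtain $\|P_x-P_{x'}\|\to0$ in probability.

The Gibbs variational principle now yields $\Lambda'\ge\Lambda-o_P(N)$. The same inequality follows for the two conditional means. They are independent and identically distributed, so symmetry and uniform integrability complete the proof. ∎

**Lemma 3.** *Locally uniformly in $s$, $F_N(N-p,s)$ converges to*
$$\max_{u\succeq0}\{f(s+tbu)-t\chi(u)\}.\tag{5}$$
*At every $s\succ0$ where (5) is differentiable, $m^\top m/N$ converges in probability to $q(b,s)=b^{-1}u(I+u)^{-1}$, where $u$ is any maximizer.*

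*Proof.* The increment $N\{F_N(j+1,s)-F_N(j,s)\}$ is the expected relative entropy of the predictive law of $h_{j+1}$ from the Gaussian law. It lies between $0$ and $\log\sup L$. Along a subsequence, $F_N(\lfloor\tau N\rfloor,s)$ therefore converges locally uniformly to a Lipschitz function $F(\tau,s)$, convex in $s$.

*Step 1: overlaps.* Suppose that $F(\tau,\cdot)$ is differentiable at $s\succ0$, and put $q=2\nabla F(\tau,s)$. Convexity gives $q_N(s)\to q$ and
$$\lim_{\sigma\downarrow0}\limsup_N\mathrm{tr}\{q_N(s+\sigma I)-q_N(s)\}=0.\tag{6}$$
For $M\succeq0$, observe in addition the process $vzM^{1/2}+\mathcal B_v$, $0\le v\le\sigma$, where $\mathcal B$ is Brownian motion. Let $m_v$ be the resulting posterior mean. Itô's formula expresses the change in $\log\mathcal Z$ as
$$\frac12\int_0^\sigma\mathrm{tr}(Mm_v^\top m_v)\,dv$$
plus a martingale of variance $O(N)$. By Lemma 2, this integral term divided by $N$ converges in probability to $F(\tau,s+\sigma M)-F(\tau,s)$. By (6), $E|m_v-m|^2/N$ is uniformly small for small $\sigma$ and large $N$. Letting $\sigma\downarrow0$ and varying $M$ gives $m^\top m/N\to q$.

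Equations (3), (4) and (6) then give $(x^1)^\top x^2/N\to q$ for independent posterior draws $x^1,x^2$. Also $(x^1)^\top x^1/N\to I$.

*Step 2: adding a constraint.* The predictive density of $h_{j+1}$ is the posterior average of $L(\cdot,x)$. Its $l$th Gaussian moment is the posterior average of a bounded continuous function of the Gram matrix of $l$ orthonormalized draws. By Step 1, it converges to the $l$th Gaussian moment of
$$v\mapsto(1-b)^{-d/2}E\exp\Big\{-\frac{b|q^{1/2}v+(I-q)^{1/2}\xi|^2}{2(1-b)}\Big\}.$$
This is the density of $N(0,I-bq)$ relative to $\gamma$. All these densities are uniformly bounded. Polynomial approximation of $y\log y$ shows that the increment converges to
$$\Psi(q)=-\tfrac12\{b\,\mathrm{tr}\,q+\log\det(I-bq)\}.$$
Fubini's theorem and bounded convergence give, for almost every $s$,
$$F(\tau,s)=f(s)+\int_0^\tau\Psi\{2\nabla F(v,s)\}\,dv.$$

*Step 3: solving the equation.* The functions $\Psi$ and $\chi$ are convex, and
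$$\Psi(q)=\max_{u\succeq0}\{b\langle u,q\rangle/2-\chi(u)\}.$$
The maximum is attained at $u(q)=bq(I-bq)^{-1}=(2/b)\nabla\Psi(q)$.

Average $F(\tau,s+s')$ against a smooth probability density supported in $0\prec s'\prec\varepsilon I$. Call the result $F^\varepsilon$, and put $q^\varepsilon=2\nabla F^\varepsilon$. Then
$$\partial_\tau F^\varepsilon=\Psi(q^\varepsilon)+e^\varepsilon,$$
where $e^\varepsilon\ge0$ by Jensen's inequality, and $e^\varepsilon\to0$ in $L^1$ on bounded sets.

Along a path $s(\tau)=s+b\int_\tau^tu(v)\,dv$, the derivative of $F^\varepsilon(\tau,s(\tau))$ is
$$\Psi(q^\varepsilon)-b\langle u,q^\varepsilon\rangle/2+e^\varepsilon\ge-\chi(u).$$
Constant choices of $u$ show that $F(t,s)$ is at least (5).

For the reverse inequality, solve the ordinary differential equation obtained by setting $u=u\{q^\varepsilon(\tau,s(\tau))\}$. The derivative now equals $-\chi(u)+e^\varepsilon$. By convexity of $\chi$, $F^\varepsilon(t,s)$ is at most (5) plus
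$$C\varepsilon+\int_0^te^\varepsilon(\tau,s(\tau))\,d\tau.$$
In reversed time, the vector field has divergence $4\,\mathrm{tr}(\nabla^2\Psi\,\nabla^2F^\varepsilon)\ge0$. Thus $s\mapsto s(\tau)$ is injective and does not decrease volume. The error therefore tends to zero after integration over any ball of initial values $s$. Continuity proves (5), independently of the subsequence.

Finally, at a differentiability point, the envelope theorem gives $q=2\nabla f(s+tbu)$. Optimality of $u$ says that $bq-u(I+u)^{-1}$ is negative semidefinite and supported on $\ker u$. Its compression to that kernel is positive semidefinite, so it vanishes. ∎

The objective in (5) equals
$$\frac{\mathrm{tr}\,s-t(1-b)\mathrm{tr}\,u}{2}+\frac t2\log\det(I+u)-\frac12\log\det(I+s+tbu)+(D+aJ)(R),$$
where $R=(s+tbu)(I+s+tbu)^{-1}$. Since $t<1$, its maximizers stay bounded as $(b,s)\to(1,0)$, locally uniformly in $(a,t)$. At $(b,s)=(1,0)$ it equals $\Phi(R)/\delta$, and $R=g\{u(I+u)^{-1}\}$. Under (C4), it follows that
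$$q(b,s)\to q_*\quad\text{as }(b,s)\to(1,0),\tag{7}$$
also when the limiting sample ratios simultaneously approach $(\alpha,\delta)$.

### B.2 Exact constraints

**Lemma 4.** *Let $V,V'$ be independent observations of $z$ with a fixed parameter $\sigma I$. Then*
$$\lim_{b\uparrow1}\limsup_N N^{-1}I(V';S\mid\mathbf Y,V,h)=0.$$

*Proof.* Let $S'=\ker h$. For a unit vector $x\in S$,
$$\mathrm{dist}(x,S')\le\sqrt{1-b}\,\|\Xi\|/s_{\min}(h).$$
The restriction of $h$ to the orthogonal complement of the columns of $z$ is standard Gaussian. By (F2), the displayed bound is at most $C\sqrt{1-b}$ with probability tending to one, with $C$ independent of $b$.

Let $O:S\to S'$ be the isometry in the polar decomposition of the projection from $S$ to $S'$. It is a function of $(S,h)$. With $z'=Oz$, we have $|z'-z|^2\le C(1-b)N$ with probability tending to one.

As a reference law for $(z,S,h)$, use the same construction with standard Gaussian $z$. Under this law, $z$ given $(S,h)$ has law $\gamma_S$. Hence $z'$ given $(S,h)$ has law $\gamma_{S'}$, and $z'$ is standard Gaussian.

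Write $\mathcal K$ for relative entropy from this reference law, conditioned on $\mathcal W=(\mathbf Y,V,V')$ and averaged. The chain rule and convexity give
$$\mathcal K(z)=\mathcal K(h)+\mathcal K(S\mid h)+\mathcal K(z\mid S,h),$$
$$\mathcal K(z')\le\mathcal K(h)+\mathcal K(z'\mid h)\le\mathcal K(h)+\mathcal K(z\mid S,h).$$
All terms are finite by (C2). Therefore
$$I(V';S\mid\mathbf Y,V,h)\le\mathcal K(S\mid h)\le\mathcal K(z)-\mathcal K(z').$$

Let $\mathcal W_i$ be the part of $\mathcal W$ belonging to row $i$. Independence gives
$$\mathcal K(z)=\sum_i\mathrm{KL}\{\mathrm{law}(z_i,\mathcal W_i)\,\|\,\gamma\otimes\mathrm{law}(\mathcal W_i)\}.$$
By superadditivity, $\mathcal K(z')$ is at least the corresponding sum for $z_i'$. Average the laws of $(z_i',\mathcal W_i)$ separately over labeled and unlabeled rows, ignoring the second group if it has $o(N)$ members. These averages approach the corresponding laws of $(z_i,\mathcal W_i)$ weakly as $N\to\infty$ and then $b\uparrow1$. Convexity and lower semicontinuity of relative entropy finish the proof. ∎

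*Proof of Proposition 2.* Fix $\eta'>0$. By (7), we can choose $\eta_0$ so that $\|q(b,s)-q_*\|\le\eta'$ whenever $1-b\le\eta_0$, $\|s\|\le6\eta_0$, and the sample ratios are as stated.

Let $0<\sigma\le2\eta_0$. Choose $b$ so close to one that the limit superior in Lemma 4 is at most $\sigma\eta'$. Choose differentiability points $s_1\preceq\sigma I$ and $2\sigma I\preceq s_2\preceq3\sigma I$.

For nested observations, the expected squared distance between posterior means is the difference of their expected squared norms. Thus the posterior means with noisy constraints at $s_1$, $\sigma I$ and $2\sigma I$ are within $C\eta'N$ of each other in mean square. Apply (2) with the noisy constraint data at $\sigma I$ and with $\mathcal T=S$. It shows that the mean $m$ in the proposition is also within $C\eta'N$ of them.

Lemma 3 at $s_1$ now gives the first assertion, with error $C\sqrt{\eta'}$. For $\sigma\le\eta_0$, apply that assertion at $\sigma$ and $2\sigma$, and use (3), to obtain the second. Take $\eta'$ sufficiently small. ∎

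*Proof of Proposition 1.* Let $F_*(s)$ be (5) at $b=1$. Monotonicity of $q_N$ passes to the limits $N\to\infty$ and $b\uparrow1$ in the form
$$F_*(s+M)-F_*(s)\ge F_*(M)-F_*(0),\qquad s,M\succeq0.$$
Choose differentiability points $s_l\succ0$ tending to zero, with maximizers $u_l\to u_+$. Then $u_+$ is a maximizer at zero. The optimality argument in Lemma 3 gives $2\nabla F_*(s_l)=u_l(I+u_l)^{-1}$. It also gives $2\nabla f(tu)=u(I+u)^{-1}$ for every maximizer $u$ at zero. Hence, for $M\succeq0$,
$$\langle u(I+u)^{-1},M\rangle\le2F_*'(0;M)\le\langle u_+(I+u_+)^{-1},M\rangle.$$
Thus every maximizer satisfies $u\preceq u_+$.

Now fix $a$, and write the objective as $f(x)-t\chi(x/t)$, with $x=tu$. Its maximum is locally semiconvex in $t$, so it is differentiable outside a countable set. At a differentiability point, all maximizers have the same partial derivative in $t$, namely
$$\tfrac12\,\mathrm{tr}\{\log(I+u)-u(I+u)^{-1}\}.$$
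This is the trace of a strictly increasing function of $u$. Together with $u\preceq u_+$, it forces $u=u_+$. ∎

## Appendix C: Proof of Theorem 1

*Step 1: a prior.* Any pair $(\Sigma,\beta)$ with $\Sigma\succ0$ and $\beta^\top\Sigma\beta=I$ specifies a member of (C1), through
$$X=\Sigma\beta Z+N(0,\Sigma-\Sigma\beta\beta^\top\Sigma).$$
Draw $\theta\in\mathbb R^{p\times d}$ with density proportional to $\det(I+\theta\theta^\top)^{-N/2}$. This is integrable for $N\ge p+d$. Independently draw a uniform $d\times d$ orthogonal matrix $O$ and an upper triangular matrix $L$ with positive diagonal, whose law is chosen below. Set
$$\Gamma=(I+\theta\theta^\top)^{-1},\quad v=\theta^\top\Gamma\theta,\quad \Sigma=L^\top\Gamma L,\quad\beta=L^{-1}\theta v^{-1/2}O.$$

The design is $\mathbf X=GL$, where $(G,z,\mathbf Y,\theta,O)$ is independent of $L$. Write the QR decomposition as $G=Q\Delta$. Then $\mathbf X=QU$, with $U=\Delta L$.

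The triangular group is solvable, hence amenable. It therefore carries a sequence of probability measures whose total variation distance from any fixed left translate tends to zero [6]. For each $N$, dominated convergence lets us choose the law of $L$ so that, up to total variation $1/N$, $U$ is independent of $(G,z,\mathbf Y,\theta,O)$. We may thus treat $U$ as independent randomization.

*Step 2: the basis $Q$ reveals little beyond its span.* Put $H_0=(\Delta\Delta^\top)^{-1}$. The conditional law of $(Q,H_0)$ given $z$ does not depend on $P$. We compute it by taking $z$ standard Gaussian. The joint density of $(G,\theta)$ is then proportional to
$$\exp\{-|G|^2/2-|G\theta|^2/2\}.$$
Consequently, $Q$, $\Delta$ and $\vartheta=\Delta\theta$ are independent. The frame $Q$ is uniform, $\Delta^\top\Delta$ is Wishart with $N-d$ degrees of freedom, and $\vartheta$ is standard Gaussian.

Write $\vartheta=\omega\Omega^{1/2}$, where $\omega$ is a uniform frame and $\Omega$ is an independent $d\times d$ Wishart matrix with $p$ degrees of freedom. Then $z=Q\omega K$, where $K=\Omega^{1/2}v^{-1/2}O$. Since $v^{-1}=I+(\theta^\top\theta)^{-1}$ and $\theta^\top\theta=\vartheta^\top H_0\vartheta$,
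$$KK^\top=\Omega+(\omega^\top H_0\omega)^{-1}.$$

Define a reference law by replacing $K$ with an independent matrix that is invariant under right rotations and has $KK^\top$ Wishart with $N$ degrees of freedom. Under this law $z$ is again standard Gaussian. Given $(z,S)$, the matrix $Q$ is a uniform orthonormal basis of $S$, and $H_0$ is independent of $(z,Q)$.

Let $f_j$ be the $d\times d$ Wishart density with $j$ degrees of freedom. The density of the actual law relative to the reference law is
$$\frac{f_p\{KK^\top-(\omega^\top H_0\omega)^{-1}\}}{f_N(KK^\top)}\le\frac{\sup f_p}{f_N(z^\top z)}.\tag{8}$$
The two laws have the same marginal for $(z,S)$. Thus (8) also bounds the conditional density given $(z,S)$, for almost every $z$. It remains valid under $P$, because (C2) makes $z$ absolutely continuous.

By Stirling's formula, (8) is $e^{o(N)}$ uniformly on $\|z^\top z/N-I\|\le N^{-1/4}$. This event has probability tending to one. Off this event, replace the conditional law of $(Q,H_0)$ by the reference law, at a cost of $o(1)$ in total variation.

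Take $\mathcal D$ and $m$ from Proposition 2. The reference conditional law does not depend on $z$ once $S$ is given, so
$$I(z;Q,H_0,U\mid\mathcal D)=o(N).\tag{9}$$

Put $H=(N-p)H_0$. Under the reference law, for any unit vector $w\in S$ determined by $(z,\mathcal D)$, (F2) gives
$$w^\top QHQ^\top w\sim(N-p)/\chi^2_{N-p-d+1}.$$
Fixed deviations from one have exponentially small probability, as does $\{\|H\|>C\}$ for large $C$. These events remain negligible after multiplication by $e^{o(N)}$. The columns of $z$ and $m$ lie in $S$, so polarization yields
$$z^\top QHQ^\top z/N=I+o_P(1),\qquad m^\top QHQ^\top m/N=m^\top m/N+o_P(1),\tag{10}$$
and $\|H\|\le C$ with probability tending to one.

*Step 3: the accuracy.* Use the coordinates $B_0=U\widehat B$ and $\zeta=U\beta=Q^\top z$. In these coordinates the $\Sigma$-inner product has matrix $(H_0^{-1}+\vartheta\vartheta^\top)^{-1}$, and $\vartheta$ and $\zeta$ have the same span. Enlarging the span of $B_0$ if necessary and changing its basis, assume that $B_0^\top HB_0=I_d$.

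Decompose $B_0=\zeta c+e$, with $\zeta^\top He=0$. Then $(H_0^{-1}+\vartheta\vartheta^\top)^{-1}e=H_0e$, so
$$R(\widehat B)=c\{c^\top c+e^\top He/(N-p)\}^{-1}c^\top .$$
Let $w=QHB_0$ and $M=z^\top w/\sqrt N$. By (10), $\sqrt Nc=M+o_P(1)$ and $e^\top He=I-M^\top M+o_P(1)$. Hence
$$R(\widehat B)=g(MM^\top)+o_P(1).\tag{11}$$

The matrix $w$ is determined by $(Q,H_0,U,\mathbf Y)$ and the estimator's randomization, and $\|w\|^2\le\|H\|$. By (9) and Proposition 2, $M$ differs from $m^\top w/\sqrt N$ by at most $\sqrt\eta$, except with probability $C\sqrt\eta+o(1)$. Moreover, $ww^\top\preceq QHQ^\top$. Equation (10) and Proposition 2 therefore give
$$MM^\top\preceq q_*+C\sqrt\eta\,I$$
with probability at least $1-C\sqrt\eta-o(1)$.

Since $\eta$ is arbitrary, (11) proves that $R(\widehat B)\preceq R_*+\varepsilon I$ with probability tending to one under the prior. The supremum over $A$ is at least this average. ∎

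## Appendix D: Proof of Theorem 2

The algorithm is equivariant under invertible linear changes of $X$. The law of $R(\widehat\beta)$ therefore does not depend on $A$, and we take $A=I$. Put $\mathcal E=D+J$. We first show that
$$\mathcal E\{R(\widehat\beta)\}\ge\mathcal E(R_*)-o_P(1).\tag{12}$$

Fix $\eta>0$. By (F3), choose $\psi$ with $E\bar\psi(T_{R_*},Y)\ge\mathcal E(R_*)-\eta$. In Steps 1 and 2, $N$, $z$ and $S$ refer to the rows left after holding out.

*Step 1: a sufficient property of a candidate.* Write $\mathbf X_0=(z,\mathbf W)$. Let $\bar x$ have columns in $S$ and be chosen using only $(z,S,\mathbf Y)$ and independent randomness, with $|\bar x|^2=O_P(N)$. Write $\bar x=zc+x_\perp$, where $z^\top x_\perp=0$.

The two blocks of its regression coefficient $B$ satisfy
$$(I-P_z)\mathbf WB_2=x_\perp,\qquad B_1=c-(z^\top z)^{-1}z^\top\mathbf WB_2.$$
Given $(z,S)$, the matrix $(I-P_z)\mathbf W$ is invariant under rotations of its range. By (F2), $|B_2y|^2$ has the conditional law of $|x_\perp y|^2/\chi^2_{N-p+1}$, for each $y\in\mathbb R^d$. Also, $P_z\mathbf W$ is independent of $B_2$ given $z$. Thus
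$$B_1=c+o_P(1),\qquad B_2^\top B_2=x_\perp^\top x_\perp/(N-p)+o_P(1).$$

Call $\bar x$ *good* if
$$\|z^\top\bar x/N-q_*\|\le\eta',\qquad \|\bar x^\top\bar x/N-q_*-(I-q_*)/k\|\le\eta'.$$
For small $\eta'$ and $\epsilon$, the covariance between $Z$ and the standardized score of a good candidate is close to
$$\big[q_*^2+t^{-1}\{q_*-q_*^2+(I-q_*)/k\}\big]^{-1/2}q_*.$$
This tends to $R_*^{1/2}$ as $k\to\infty$. That covariance determines the joint law of the standardized score and $(Z,Y)$. Choose $k$ large, and then $\eta'$ small, so that for all small $\epsilon$ a good candidate has population score at least $\mathcal E(R_*)-2\eta-o_P(1)$.

*Step 2: the list contains a good candidate.* Let $\pi$ be the true posterior given $(S,\mathbf Y,V_{\sigma I})$. This auxiliary observation is used only in the analysis. By Proposition 2 and (4), for all sufficiently small $\epsilon$ and $\sigma$, the set of $k$-tuples with a good average has $\pi^{\otimes k}$-probability at least $1/2$, except with probability $\eta+o(1)$. Fix such a rational $\epsilon$.

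The law $\nu$ in Algorithm 1 is the posterior given $S$ under the working prior whose rows have densities $e^{\bar\varphi_1(\cdot,Y_i)}$ or $e^{\bar\varphi_0(\cdot,0)}$ relative to $\gamma$. By (C2) and (F3), we can choose $\varphi_0,\varphi_1$ so that the expected relative entropy of $\mathrm{law}(z\mid\mathbf Y)$ from this prior is at most $\sigma N$. The channel from $z$ to $S$ is the same under both priors. The chain rule therefore gives
$$E\,\mathrm{KL}(\pi\|\nu)\le\sigma N+I(z;V_{\sigma I}\mid S,\mathbf Y)\le(1+d/2)\sigma N.$$

A set of $\pi^{\otimes k}$-probability at least $1/2$ has $\nu^{\otimes k}$-probability at least $\frac14e^{-2k\mathrm{KL}(\pi\|\nu)}$. For any $\rho>0$, take $\sigma$ so small that $k(2+d)\sigma/\eta<\rho$. Markov's inequality shows that the list contains a good candidate with probability at least $1-2\eta-o(1)$. Step 1 applies to the first such candidate.

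*Step 3: selection.* Each exactly standardized score has the form $cZ+(I-cc^\top)^{1/2}\xi$. Jointly with $Y$, it is an orthogonal transform of $T_{R(B)}$. By (F3), its population score is at most $\mathcal E\{R(B)\}$.

Suppose that each half of the holdout has $l$ observations. The empirical second moment of $Z$ is common to all candidates and has error $O_P(l^{-1/2})$. Conditionally on these $Z_i$, Gaussian concentration bounds the remaining relative error in $\widehat C$ by $y\in(0,1)$, except with probability $Ce^{-cly^2}$ per candidate. This changes the population score by at most $C\,\mathrm{Lip}(\psi)\{y+O_P(l^{-1/2})\}$. On the second half, Hoeffding's inequality applies to each empirical score.

For $l=\lfloor\epsilon N\rfloor$, choose $\rho$ small enough that a union bound makes all these errors at most $\eta$. Then choose $\sigma,\varphi_0,\varphi_1$ as in Step 2. This fixed tuning returns a candidate with population score at least $\mathcal E(R_*)-C\eta$, with probability at least $1-2\eta-o(1)$.

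For large $p$, this tuning is included in the final selection. In that selection, $l=\lfloor\sqrt p\rfloor$, and both the number of candidates and the norms of their functions $\psi$ are at most $\log p$. The same bounds make all selection errors $o_P(1)$. Since $\eta$ is arbitrary, (12) follows.

*Step 4: identification of the limit.* Theorem 1 and equivariance give $R(\widehat\beta)\preceq R_*+o_P(1)I$. By (12) and continuity, every subsequential limit law is supported on matrices $R\preceq R_*$ with $\mathcal E(R)\ge\mathcal E(R_*)$.

Monotonicity forces $D(R)=D(R_*)$ and $J(R)=J(R_*)$. The last two terms of (1) together are the trace of a decreasing function of $R$. Hence $\Phi(R)\ge\Phi(R_*)$, and (C4) gives $R=R_*$. The minimax identity follows from this convergence, Theorem 1, and $0\le\mathrm{tr}\,R\le d$. ∎

## Appendix E: Proof of Theorem 3

Write $\Phi=\alpha J+\delta D-\Pi_\delta$, and put $\Pi_\infty(r)=-\{r+\log(1-r)\}/2$. Then
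$$\Pi_\delta'(r)=\frac{\delta r}{2(1-r)(\delta-1+r)},\qquad \Pi_\infty'\le\Pi_\delta'\le\frac{\delta}{\delta-1}\Pi_\infty'.$$

(a) Here $D=0$. Adding a nondecreasing function cannot decrease the largest maximizer. The two derivative inequalities therefore give the two comparisons. Since $J$ is bounded, $r_\infty(\alpha)<1$.

(b) Let $I_0(r)$ be the Fisher information of $T_r$ relative to $\gamma$. Let $I_1(r)$ be the corresponding average for $T_r$ given $Y$. De Bruijn's identity gives
$$D'(r)=\frac{I_0(r)}{2r},\qquad(D+J)'(r)=\frac{I_1(r)}{2r}.$$
Characteristic functions show that $T_r$ is not Gaussian for $r>0$. Thus $D$ is strictly increasing. For $r\le r_0<r_1<1$,
$$\Phi(r_1)-\Phi(r)\ge\delta\{D(r_1)-D(r_0)\}+\tfrac12\log(1-r_1),$$
which is positive for large $\delta$. Hence $r_*\to1$, uniformly in $\alpha$.

The equation $\Phi'(r_*)=0$ reads
$$(1-r_*)\{(\delta-\alpha)I_0(r_*)+\alpha I_1(r_*)\}=\frac{\delta r_*^2}{\delta-1+r_*}.$$
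Relative Fisher information is lower semicontinuous and does not increase along the Ornstein–Uhlenbeck semigroup. Therefore $I_0(r)\to I_X>0$ and $I_1(r)\to I_X+I_Y$ as $r\uparrow1$. This proves the expansion.

(c) We have $\Phi(0)=0$, and $\Phi(r)$ is strictly increasing in $\delta$ for every $r>0$. This gives both assertions about the threshold. If $Z$ is Gaussian, then $\Phi(r)<0$ for all $r>0$. Otherwise $D(1/2)>0$, so $\Phi(1/2)>0$ for large $\delta$. ∎
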